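# ABOUT n² PASSES ARE NECESSARY AND SUFFICIENT FOR DETERMINISTIC HIGH-ACCURACY CONVEX MINIMAX OPTIMIZATION WITH MANY COMPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how many component evaluations a deterministic method needs to minimize the maximum of $m$ convex 1-Lipschitz functions, to accuracy $\epsilon$, over a convex body of unit diameter in $\mathbb R^n$. With $L\approx\log(1/\epsilon)$, cutting-plane methods that evaluate the objective completely use $O(mnL)$ evaluations. For $m\ge2$, large $n$, and $\epsilon$ below a fixed negative power of $n$, we prove that every deterministic method needs $\Omega(\min\{mnL,\,n^2(m+L)\}/\log^4n)$ evaluations. We also give a deterministic partial level bundle method that uses $O((n^2m\log(nL)+n^4L)\log n)$ evaluations. Hence, under the same assumptions and up to logarithmic factors, complete evaluation is optimal when $L\le n$ or $m\le n$, while $n^2$ passes over the components are necessary and sufficient when $L\ge n$ and $m\ge n^2L$. Only evaluations are counted, not auxiliary computation.

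*2020 Mathematics Subject Classification.* Primary: 90C47, 90C60.

*Key words and phrases.* Minimax problem, partial bundle method, oracle complexity, lower bound, Helly's theorem.

## 1. Introduction.

The subject of this paper is the problem
$$f^*=\min\{f(x):x\in C\},\qquad f(x)=\max\{f_i(x):i\in I\},\quad I=\{1,\dots,m\},\tag{1}$$
normalized as follows.

**Assumption 1.** The set $C\subset\mathbb R^n$, $n\ge2$, is a known compact convex set with nonempty interior and diameter at most 1. Each $f_i:\mathbb R^n\to\mathbb R$ is convex and 1-Lipschitz.

A *component evaluation* returns $f_i(x)$ and a subgradient of $f_i$ at $x$, for one index $i$ and one point $x$. A *pass* means $m$ evaluations. For $0<\epsilon<1$, let $Q(m,n,\epsilon)$ be the least worst-case number of evaluations with which a deterministic method finds an *$\epsilon$-solution*, that is, a point $x\in C$ with $f(x)\le f^*+\epsilon$. Throughout, $L=\lceil\log_2(2/\epsilon)\rceil$ and $d=n+1$.

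Problems with very many components arise in Lagrangian relaxation [11], and in robust learning and Chebyshev approximation [2, 12]. The center-of-gravity method [15] evaluates $f$ completely at each trial point and gives $Q=O(mnL)$. Two families of methods try to avoid such complete evaluations.

Among deterministic methods, Gaudioso et al. [10] introduced an incremental bundle method, which abandons a trial point as soon as one component fails the descent test. Tang, Jian and Li [17] extended it to convex constraints by a proximal-projection scheme and reported substantial savings in component evaluations. These papers prove convergence but do not bound the savings. The derandomization of Chazelle and Matoušek [4] is linear in $m$, but it is exponential in $n$ and needs combinatorial structure that general convex functions lack. In one dimension, Gao et al. [9] showed that the largest of $m$ numbers of $L$ bits is found with $\Theta(m+L)$ unary tests.

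Among randomized methods, Clarkson's algorithm [5] scans the constraints $O(n)$ times in expectation, given an exact solver for small subproblems. In high dimension, Carmon et al. [2] and Asi et al. [1] showed that the complexity is $m\epsilon^{-2/3}+\epsilon^{-2}$ up to logarithms. Gladin et al. [12] obtain further savings when many components are nearly active.

As for lower bounds in dimension $n$, the classical one is $\Omega(m+nL)$ for small $\epsilon$ (see [15]). The chain construction of [2] spends a new direction on each pass, so it cannot force more than $n$ passes. The deterministic lower bound of [19] concerns sums in high dimension. These results leave open how much a deterministic partial bundle method can save.

Our main result is that, for $m\ge2$, $n\ge n_0$ and $\epsilon\le n^{-c_0}$, where $n_0$ and $c_0$ are absolute constants,
$$\Omega\!\left(\frac{\min\{mnL,\ n^2(m+L)\}}{\log^4n}\right)\le Q(m,n,\epsilon)\le O\!\left(\min\{mnL,\ (n^2m\log(nL)+n^4L)\log n\}\right).\tag{2}$$
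Up to logarithmic factors, this has three consequences.

- If $L\le n$ or $m\le n$, no deterministic method improves on complete evaluation in the worst case. This covers every deterministic test order in [10, 17].
- If $L\ge n$ and $m\ge n^2L$, the optimal number of passes is $n^2$. Partial evaluation then saves a factor $L/n$.
- For large $m$, about $n$ passes suffice with randomization. So for $L\ge n$, derandomizing Clarkson's method must cost a factor $n$ in this model.

The lower bound forces many more passes than there are dimensions. It does so in phases. Each phase lasts about $n$ passes and uses a large part of the space. Its effect is then recorded by only $O(\log n)$ affine functions, so that almost all dimensions can be used again. The bound remains valid if an evaluation also returns a proximal point of $f_i$.

The algorithm combines the partial cutting-planes model of [10, 17] with level sets [14] and Clarkson's reweighting. Random sampling is replaced by a fixed family of small test sets, which has an overlap property of the kind studied by Fox et al. [8].

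Section 2 describes the algorithm, and Section 3 analyzes it. Section 4 proves the lower bound and can be read independently. Section 5 compares the bounds and states the range where a gap remains. Section 6 concludes.

## 2. The algorithm.

The method keeps a model $\check f$ with $\check f\le f$ on $C$, a lower bound $\underline f\le f^*$, and a gap parameter $\Delta$. Write
$$X(\tau)=\{x\in C:\check f(x)\le\tau\}.$$
These data are shared by all calls to the following procedure.

**Procedure 2.1.** (TEST$(S)$, for $S\subseteq I$)

**Step 1. Level raising.** While $X(\underline f+\Delta)=\emptyset$, set $\underline f:=\underline f+\Delta$ and then $\Delta:=2\Delta$. Each repetition is called a *raise*.

**Step 2. Trial point finding.** Set $\tau:=\underline f+2\Delta$, and let $y$ be the centroid of $X(\tau)$.

**Step 3. Level test.** Evaluate $f_i$ at $y$ for $i\in S$. If some $f_i(y)>\tau$, with subgradient $\xi$, set $\check f:=\max\{\check f,\ f_i(y)+\langle\xi,\cdot-y\rangle\}$ (null step) and go to Step 1.

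**Step 4. Acceptance.** If the number of calls so far is a multiple of $n$ and $\Delta>2^{-L}$, halve $\Delta$. Return $(y,\tau)$.

The sets $S$ come from a fixed combinatorial object. Let $N\ge2d$ be even, let $M=256d^2N$, and write $[N]=\{1,\dots,N\}$. Sets $\Gamma_1,\dots,\Gamma_M\subseteq[N]$ form a *design of load $r$* if:

- **(D1)** each $e\in[N]$ belongs to at most $r$ of them;
- **(D2)** for all $y_1,\dots,y_N\in\mathbb R^n$ and all $E\subset[N]$ with $|E|=N/2$, some point lies in all but at most $2dN$ of the $M$ hulls $\operatorname{conv}\{y_e:e\in\Gamma_s\cap E\}$.

We call the indices $s\in[M]$ *slots*.

**Algorithm 2.2.** (Partial level bundle method)

**Step 0. Initialization.** Choose $x^0\in C$. Set $\underline f:=f(x^0)-1$, $\check f:\equiv\underline f$, $\Delta:=1$, and $w_i:=1$ for $i\in I$. Let $N$ and $R$ be the least even integers with
$$N\ge\max\{2d,\ m/(128d^2)\},\qquad R\ge\max\{d\ln m,\ 16nL/N\}.$$
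Fix a design. Perform Steps 1–3 for the rounds $t=1,\dots,R$.

**Step 1. Testing.** With $W=\sum_iw_i$, give each $i\in I$ its own $\lceil Mw_i/(2W)\rceil$ slots. For each $e\in[N]$, let $S_e$ be the set of owners of the slots $s$ with $e\in\Gamma_s$, and compute $(y_e,\tau_e):=\mathrm{TEST}(S_e)$.

**Step 2. Center finding.** Let $E$ index the $N/2$ lowest levels $\tau_e$, and let $\tau^t:=\max_{e\in E}\tau_e$. Let $x^t$ be a point given by (D2).

**Step 3. Reweighting.** Let $V_t$ be the set of indices that own no slot whose hull contains $x^t$. Set $w_i:=64w_i$ for $i\in V_t$.

**Step 4. Output.** Let $\mathcal T$ consist of the $R/2$ rounds with the lowest $\tau^t$. Return a point of
$$\bigcap_{i\in I}\operatorname{conv}\{x^t:t\in\mathcal T,\ i\notin V_t\}.\tag{3}$$

**Remark 1.**

- (On Step 0) The design depends only on $m$ and $n$, so one design serves all instances of a given size.
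- (On Step 1) At most $M/2+m\le M$ slots are handed out. By (D1), each trial point costs at most $r$ evaluations.
- (On Steps 2–4) The points $x^t$ play the role of stability centers, but nothing is evaluated at them. Convexity alone gives
$$f_i(x^t)\le\tau^t\qquad(i\notin V_t).\tag{4}$$
We make no claim about the running time of the auxiliary steps.

## 3. Convergence and complexity.

We first show that the calls to TEST are cheap and that most of them return a nearly optimal level. We then construct designs of small load. Three known results are used.

- **(F1)** [13] A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/\mathrm e$ of its volume.
- **(F2)** [7] If $p\ge d$ and any $d$ of $z_1,\dots,z_p\in\mathbb R^d$ are linearly independent, there is an invertible $A$ such that the vectors $v_e=Az_e/\|Az_e\|$ satisfy $\sum_ev_ev_e^\top=(p/d)\,\mathrm{Id}$.
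- **(F3)** [18] If a sum of independent positive semidefinite $d\times d$ matrices of norm at most 1 has mean $\mu\,\mathrm{Id}$, its least eigenvalue is below $\mu/2$ with probability at most $d\,\mathrm e^{-\mu/8}$.

**Lemma 3.1.** *Consider the first $a$ calls to TEST. The sets $S$ are arbitrary and may even change at each trial point. Then*

*(i) the calls terminate and generate $O(a+nL)$ trial points in total;*

*(ii) at most $4nL$ of them return a level $\tau>f^*+\epsilon$.*

*Proof.* A raise occurs only if $f^*>\underline f+\Delta$. Hence $\underline f\le f^*$ always holds. Since $f^*\le f(x^0)\le\underline f+1$, a raise also requires $\Delta<1$. Thus $\Delta$ is a power of two in $[2^{-L},1]$. The number of raises is therefore at most the number of halvings, which is at most $a/n$.

(i) At Step 2 there is a point $z\in X(\underline f+\Delta)$. As $\check f\le f\le\underline f+2$ on $C$, convexity gives $z+(\Delta/2)(C-z)\subseteq X(\tau)$. Therefore
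$$\operatorname{vol}X(\tau)\ge2^{-n(L+1)}\operatorname{vol}C.\tag{5}$$

Suppose that $j$ raises occur before the next trial point. In terms of the present parameters, the next level is at most
$$\underline f+(3\cdot2^j-1)\Delta\le\underline f+\Delta+4^j\Delta.$$
By convexity, the next level set lies in $z+4^j(X(\tau)-z)$. So the volume grows by a factor of at most $4^{jn}$, and by at most $4^a$ in total.

After a null step with $j=0$, the next level set lies in $X(\tau)\cap\{x:\langle\xi,x-y\rangle<0\}$. By (F1), the volume is multiplied by at most $1-1/\mathrm e$. So (5) allows only $O(a+nL)$ such null steps. At most $a/n$ null steps have $j\ge1$, and (i) follows.

(ii) Call an acceptance *bad* if $\tau>f^*+\epsilon$. At a bad acceptance, $\Delta>\epsilon/2\ge2^{-L}$, so $\Delta$ has one of $L$ values. Fix such a value $\delta$. A maximal period with $\Delta=\delta$ contains at most $n$ acceptances. Between two such periods there is a raise from $\delta$ or from $\delta/2$, so $\underline f$ grows by at least $\delta/2$. A bad acceptance requires $\underline f\in(f^*-2\delta,f^*]$, so at most four of these periods contain one. ∎

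Call $v=(v_1,\dots,v_N)\in(\mathbb R^d)^N$ *balanced* if half of its members are zero, the others are unit vectors, and $\frac1N\sum_ev_ev_e^\top=\mathrm{Id}/(2d)$. Put $\bar v=\frac1N\sum_ev_e$. A list $(e_1,\dots,e_{2\kappa})$ of elements of $[N]$ is *good* for $v$ if the set
$$Z(v)=\Big\{\tfrac1{2\kappa}\textstyle\sum_j\lambda_jv_{e_j}:0\le\lambda_j\le2\Big\}$$
contains the ball of radius $1/(16d)$ about $\bar v$. A statement of the following kind, with a similar two-half argument, is used in [3] to construct Tverberg partitions. We prove the form that we need.

**Lemma 3.2.** *There is an integer $\kappa=O(d\log d)$ such that, for every balanced $v$, a uniformly random list is good with probability at least $1-10^{-6}d^{-2}$.*

*Proof.* Split the list into two halves, with empirical means $\mu_1,\mu_2$ and second moment matrices $\Sigma_1,\Sigma_2$. By (F3), both $\|\Sigma_1^{-1}\|$ and $\|\Sigma_2^{-1}\|$ are at most $4d$, except with probability $2d\,\mathrm e^{-\kappa/(16d)}$.

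For $j$ in the second half, put $\beta_j=\langle\Sigma_2^{-1}v_{e_j},\bar v-\mu_1\rangle$. Define $\beta_j$ symmetrically in the first half. Given a second half with $\|\Sigma_2^{-1}\|\le4d$, each of its $\beta_j$ is an average of $\kappa$ independent centered variables, bounded by $8d$ and of variance at most $8d$. Bernstein's inequality gives $\Pr(|\beta_j|>1/2)\le2\mathrm e^{-\kappa/(75d)}$. For a suitable $\kappa=O(d\log d)$, the sum of all these failure probabilities is at most $10^{-6}d^{-2}$.

By construction, $\frac1{2\kappa}\sum_j(1+\beta_j)v_{e_j}=\bar v$. For $\|u\|\le1/(16d)$, add $\langle\Sigma^{-1}v_{e_j},u\rangle$ to the $j$-th coefficient, where $\Sigma$ belongs to the half containing $j$. The coefficients then lie in $[1/4,7/4]$ and represent $\bar v+u$. ∎

**Lemma 3.3.** *For every even $N\ge2d$ there is a design of load $r=O(d^3\log d)$.*

*Proof.* Partition the unit ball of $\mathbb R^d$ into at most $(200d)^d$ cells of diameter at most $1/(48d)$. For each sequence of $N$ cells that contains a balanced configuration, choose one as a representative.

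Suppose that a list is good for the representative $v$ of a balanced $v'$. On unit vectors, the support functions of $Z(v)$ and $Z(v')$ differ by at most $2/(48d)$. Also $\|\bar v-\bar v'\|\le1/(48d)$. Hence
$$\bar v'\in Z(v').\tag{6}$$

Draw $M$ independent random lists. The probability that some representative has at least $dN$ lists that are not good is at most
$$(200d)^{dN}\binom M{dN}(10^{-6}d^{-2})^{dN}\le5^{-dN}.$$

Let $\mu=2\kappa M/N$, and call $e$ *overloaded* if it is drawn more than $r:=2\mu+1$ times. By Chebyshev's inequality, a given draw hits an overloaded element with probability at most $1/\mu$. So the expected number of lists containing an overloaded element is at most $N$. With probability at least $1/2$, there are at most $2N\le dN$ of them.

Fix an outcome with both favorable properties. Let $\Gamma_s$ be empty if the $s$-th list contains an overloaded element, and let it be the set of entries of that list otherwise. Then (D1) holds with $r=O(d^3\log d)$.

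For (D2), suppose first that any $d$ of the vectors $(1,y_e)$, $e\in E$, are linearly independent. Apply (F2) to them, obtaining unit vectors $v'_e$, and put $v'_e=0$ for $e\notin E$. Then $v'$ is balanced, and $A^{-1}\bar v'$ is a positive multiple of some vector $(1,x)$. By (6), for all but at most $2dN$ slots $s$, the vector $\bar v'$ is a nonnegative combination of the $v'_e$ with $e\in\Gamma_s\cap E$. For these slots, $x\in\operatorname{conv}\{y_e:e\in\Gamma_s\cap E\}$.

For arbitrary points, perturb them and pass to a subsequence along which $x$ converges and the set of exceptional slots is constant. ∎

We can now state the convergence result.

**Theorem 3.4.** *Under Assumption 1, Algorithm 2.2 is well defined and returns an $\epsilon$-solution. Moreover,*
$$Q(m,n,\epsilon)=O\big(\min\{mnL,\ (n^2m\log(nL)+n^4L)\log n\}\big).$$

*Proof.* The indices in $V_t$ own at most $2dN$ slots, so their weight is at most $4dNW/M=W/(64d)$. Thus a round multiplies $W$ by at most $\mathrm e^{1/d}$. If $i$ belongs to $\nu$ of the sets $V_t$, then
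$$64^\nu\le m\,\mathrm e^{R/d}\le\mathrm e^{2R/d},$$
and so $\nu<R/(2d)$. For any $d$ indices there is therefore a round $t\in\mathcal T$ such that $V_t$ contains none of them. By Helly's theorem, the set (3) is nonempty.

A round with $\tau^t>f^*+\epsilon$ contains more than $N/2$ bad acceptances. By Lemma 3.1(ii), there are at most $8nL/N\le R/2$ such rounds, so none lies in $\mathcal T$. By (4) and convexity, every point of (3) is an $\epsilon$-solution.

By Lemmas 3.1 and 3.3, the number of evaluations is $m+O(r(RN+nL))$. If $m\ge d^3$, then $N=O(m/d^2)$, and this number is
$$O\big((n^2m\log m+n^4L)\log n\big).\tag{7}$$
This proves the second bound of the theorem for $d^3\le m\le d^3L$. For larger $m$, split $I$ into $d^3L$ groups of size at most $2m/(d^3L)$, treat the maximum of each group as one component, and apply (7).

Finally, $4nL+1$ calls to TEST$(I)$ cost $O(mnL)$, and the returned point of lowest level is an $\epsilon$-solution. This proves the first bound and also covers $m<d^3$. ∎

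## 4. The lower bound.

In this section $C$ is a ball of radius $1/2$, and $B(p,\rho)$ denotes a closed ball. We play against a fixed deterministic method by means of a resisting oracle in the sense of [15].

The oracle keeps a nonempty compact convex set $P\subseteq C$, which it may shrink at any time. It also keeps finite sets $Y_i$ of *marks*, initially empty. Given a query $(i,x)$, it finds the point $z$ nearest to $x$ in
$$D_i=\operatorname{conv}(Y_i\cup P).$$
It chooses $y\in P$ with $z\in\operatorname{conv}(Y_i\cup\{y\})$ and adds $y$ to $Y_i$. It returns the value $\|x-z\|$ and the subgradient $(x-z)/\|x-z\|$, or $0$ if $x=z$.

When the method stops with output $\bar x$, we let it evaluate all $m$ components at $\bar x$. After that it makes arbitrary further queries.

**Lemma 4.1.** *Suppose that the method finds an $\epsilon$-solution of every instance within $Q$ evaluations, and that the oracle has answered at least $Q+m$ queries. Then*
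$$\operatorname{dist}(\bar x,\operatorname{conv}Y_i)\le\epsilon\qquad(i\in I).\tag{8}$$

*Proof.* The sets $D_i$ only shrink, and each point $z$ stays in $\operatorname{conv}Y_i\subseteq D_i$. Hence $z$ is also the projection of $x$ on the final set $D_i$. All answers are therefore correct for the functions $f_i=\operatorname{dist}(\cdot,D_i)$ defined by the final sets. These functions vanish on $P$, so $f^*=0$ and $f_i(\bar x)\le\epsilon$. The projection of $\bar x$ on $D_i$ lies in $\operatorname{conv}Y_i$, because $(i,\bar x)$ was queried. ∎

Thus every query places one mark in the current set $P$. Our task is to shrink $P$ so that no point is close to all the hulls $\operatorname{conv}Y_i$. The next lemma describes one phase of this process. Its proof imposes linear checks on several time scales, an idea familiar from tree codes [16]. We use the following fact.

- **(F4)** [6, Theorem II.13] A $p\times p'$ matrix of independent standard normal entries has norm at most $\sqrt p+\sqrt{p'}+t$, except with probability $\mathrm e^{-t^2/2}$. If $p\ge p'$, its least singular value is at least $\sqrt p-\sqrt{p'}-t$, except with the same probability.

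Put
$$b=\lceil\ln n\rceil,\qquad q=400b^2,\qquad T=\lfloor n/(4qb)\rfloor,\qquad k=\lceil8\ln n\rceil.$$
We assume that $n\ge n_0$ for a sufficiently large absolute constant $n_0$. In particular $T\ge12$.

**Lemma 4.2.** *There is an absolute constant $c_1$ such that the following holds with $K=n^{c_1}$. Let $U\subseteq\mathbb R^n$ be an affine subspace of dimension at least $n/2$, let $p\in U$ and $\rho>0$, and let $\mathcal A$ be a set of $m'\ge2$ indices. In each stage $s=1,\dots,T$, an opponent places at most $m'/2$ marks, with owners in $\mathcal A$, in a set $P_{s-1}$ that we choose before the stage.*

*We can choose nonempty compact convex sets $U\cap B(p,\rho)\supseteq P_0\supseteq\dots\supseteq P_{T-1}$ so that, after the last stage, there are a point $p'\in U$, sets $J\subseteq\mathcal A'\subseteq\mathcal A$, and affine functions $a_j$ $(j\in J)$ on $U$ with sum $g$, such that:*

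*(i) $|J|\le k$, $|\mathcal A\setminus\mathcal A'|\le m'/n^2$, and $U\cap B(p',\rho/K)\subseteq P_{T-1}$;*

*(ii) $g$ and all $a_j$ are $K$-Lipschitz and vanish at $p'$;*

*(iii) $a_j\le-3\rho$ on the marks of $j$, and $g\ge3\rho$ on all marks with owner in $\mathcal A'$.*

*Proof.* Take $p$ as the origin of $U$. It suffices to work in a ball of radius $K_0=n^{O(1)}$ and to obtain the margins $\pm3$ in (iii). The statement then follows by multiplying points by $\rho/K_0$ and function values by $\rho$.

Let $H$ be the least integer with $b^H\ge n$. Then $H\le b$ and $b^H\le bn$, so $b^{O(H)}=n^{O(1)}$.

*(a) The sets $P_s$.* A *node* is a pair $(h,t)$ with $0\le h<H$, $0<t<T$ and $b^h\mid t$. Give each node its own block $x_{h,t}$ of $q_h=qb^h$ orthonormal coordinates. This uses at most $HqT\le n/4$ coordinates. Reserve two more coordinates, denoted by $u\in\mathbb R^2$.

Let $\pi_{h,t}(x)$ be the vector consisting of the constant 1 and all blocks $x_{h',t'}$ with $t<t'<t+b^h$. These blocks have $h'<h$, so $\pi_{h,t}(x)$ has at most $1+hq_h\le bq_h$ entries. After stage $t$ we shall choose a matrix $G_{h,t}$ of norm at most $b$ and put
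$$\sigma_{h,t}(x)=x_{h,t}-G_{h,t}\,\pi_{h,t}(x).$$
We also regard $\pi_{h,t}$ and $\sigma_{h,t}$ as linear maps of the vector $(1,x)$. Define
$$F_s=\{x:\sigma_{h,t}(x)=0\text{ for all nodes with }t\le s\},$$
$$P_s=\{x:\|x\|\le K_0,\ \|u\|\le1,\ \operatorname{dist}(x,F_s)\le\eta\}.$$
Here $K_0=\sqrt{n(1+b^2)^H}+2$. The number $\eta=n^{-O(1)}$ depends only on $n$ and is fixed in (e).

The equations $\sigma_{h,t}=0$ can be solved in order of increasing $h$. Distinct nodes with the same $h$ read disjoint blocks, and there are at most $n$ nodes. Hence each value of $h$ multiplies the quantity "$n$ plus the squared norm of the blocks found so far" by at most $1+b^2$. The solution has norm at most $K_0-2$. In particular, every $P_s$ is nonempty.

For a mark $y$ of stage $s$, its *projected mark* $\bar y$ is its orthogonal projection on $F_{s-1}$. It has the same coordinates $u$ as $y$, and $\|y-\bar y\|\le\eta$.

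*(b) The matrices.* Fix a node $(h,t)$ and put $t^-=b^{h+1}\lfloor t/b^{h+1}\rfloor$. For $i\in\mathcal A$, consider the marks of $i$ from the stages in $(t^-,t]$. If there are at most $2b^{h+2}$ of them, let $W_i$ be the span of their vectors $(1,\bar y)$. Otherwise let $W_i=\{0\}$. A pair $(i,j)$ is *separated* at the node if
$$\|\pi_{h,t}z\|\le2\|\sigma_{h,t}z\|\qquad\text{for all }z\in W_i+W_j.\tag{9}$$

Let $G$ be a matrix with independent centered normal entries of variance $1/q_h$. The space $W_i+W_j$ has dimension at most $q_h/100$. Let $\Pi$ be the projection orthogonal to the $(h,t)$-blocks of all its vectors. With $G_{h,t}=G$, we have $\|\sigma_{h,t}z\|\ge\|\Pi G\pi_{h,t}z\|$ on this space. By (F4), the least singular value of $\Pi G$ on $\pi_{h,t}(W_i+W_j)$ is at least
$$\sqrt{0.99}-0.1-1/3>1/2,$$
except with probability $\mathrm e^{-q_h/18}\le n^{-22}$. Likewise $\|G\|\le4/3+\sqrt b\le b$, except with that probability. By Markov's inequality, some matrix of norm at most $b$ separates all but a fraction $n^{-4}$ of the pairs in $\mathcal A^2$. We take it as $G_{h,t}$.

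*(c) The point $p'$ and the sets $\mathcal A'$ and $J$.* For $\|u\|\le1$ and a uniformly random unit vector $\theta\in\mathbb R^2$, the event $\langle\theta,u\rangle>1-2n^{-6}$ has probability at most $n^{-3}$. There are at most $m'n$ marks. So after stage $T$ we can fix $\theta$ such that this event holds for at most $m'/n^2$ marks. Remove their owners from $\mathcal A$ to obtain $\mathcal A'$.

Let $p'\in F_{T-1}$ have the blocks found in (a), the coordinates $u'=(1-n^{-6})\theta$, and zeros elsewhere. The ball of radius $\min\{\eta,n^{-6}\}$ about $p'$ lies in $P_{T-1}$. Put
$$g(x)=4n^6\langle\theta,u'-u\rangle.$$
Then $g(p')=0$, and $4\le g\le8n^6$ on the marks and projected marks of $\mathcal A'$.

An index is *free* at stage $s$ if it receives no mark in stage $s$ and, for every $h<H$, at most $2b^{h+2}$ marks in the stages in $(s-b^{h+1},s]$. The first condition excludes at most $m'/2$ indices. Each value of $h$ excludes at most $m'/(4b)$. So at least $m'/4$ indices are free at each stage.

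Draw $k$ independent uniform indices from $\mathcal A$. Except with probability
$$T(3/4)^k+k^2n^{-3}+kn^{-2}<1,$$
the sample contains a free index for every stage, any two draws are separated at every node, and all draws lie in $\mathcal A'$. Fix such a sample and let $J$ be its set of values. All pairs in $J^2$ are separated at every node, since separation of $(i,j)$ implies that of $(i,i)$. For each stage $s$, choose a free index $j_s\in J$.

*(d) Step functions.* We claim that for $0<s<T$ there is an affine function $\phi_s$, with Lipschitz constant at most $H(1+b)(3b)^H$, such that
$$\phi_s=0\text{ on }F_s,\qquad\phi_s=1\text{ on the projected marks of }j_s\text{ and }j_{s+1}\text{ from stages}\le s.\tag{10}$$

Put $s_h=b^h\lfloor s/b^h\rfloor$, so that $0=s_H\le\dots\le s_0=s$. We consider only those $h$ with $s_{h+1}<s_h$. Their intervals $(s_{h+1},s_h]$ partition $(0,s]$. Write $\pi_h,\sigma_h$ for the maps of the node $(h,s_h)$, for which $t^-=s_{h+1}$.

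Let $z$ be a linear combination of the vectors $(1,\bar y)$ of the marks in (10). Split it as $z=\sum_hz_h$ according to these intervals. Since $s_{h+1}\ge s+1-b^{h+1}$, freeness shows that $j_s$ and $j_{s+1}$ each have at most $2b^{h+2}$ marks in $(s_{h+1},s_h]$. Hence (9) applies to $z_h$.

If $h'<h$, the projected marks forming $z_{h'}$ lie in $F_{s_h}$, so $\sigma_hz_{h'}=0$. If $h'>h$, then $s_{h'}<s_h$ and $s_h+b^h\le s_{h'}+b^{h'}$. So every entry read by $\sigma_h$ is an entry of $\pi_{h'}$, and $\|\sigma_hz_{h'}\|\le(1+b)\|\pi_{h'}z_{h'}\|$. Consequently
$$\|\pi_hz_h\|\le2\|\sigma_hz\|+2(1+b)\sum_{h'>h}\|\pi_{h'}z_{h'}\|.$$

Let $z^{(0)}$ be the first coordinate of $z$. Every $\pi_h$ retains the first coordinate, so downward induction on $h$ gives
$$|z^{(0)}|\le\sum_h\|\pi_hz_h\|\le(3b)^H\sum_h\|\sigma_hz\|.$$
By the Hahn–Banach theorem, there are vectors $\psi_h$ of norm at most $(3b)^H$ with $z^{(0)}=\sum_h\langle\psi_h,\sigma_hz\rangle$ for all such $z$. The function $\phi_s=\sum_h\langle\psi_h,\sigma_h(\cdot)\rangle$ satisfies (10).

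*(e) The functions $a_j$.* Put $\phi_0=\phi_T=0$ and
$$\alpha_j=\sum_{s:\,j_s=j}(\phi_s-\phi_{s-1})\qquad(j\in J).$$
These functions vanish at $p'$, and their sum is zero.

The index $j_s$ has no mark in stage $s$. For $s<T$, both $\phi_s$ and $\phi_{s-1}$ equal 1 on its earlier projected marks and 0 on its later ones. For $s=T$, the difference $\phi_T-\phi_{T-1}$ equals $-1$ on all its projected marks. So on the projected marks of $j$, we have $\alpha_j=0$ if $j\ne j_T$, and $\alpha_j=-1$ if $j=j_T$. Define
$$a_j=n^8\alpha_j-g\quad(j\ne j_T),\qquad a_{j_T}=n^8\alpha_{j_T}+|J|\,g.$$
Then $\sum_ja_j=g$, and $a_j\le-4$ on the projected marks of $j$. The Lipschitz constants are bounded by a number $n^{O(1)}$ that depends only on $n$. Taking $\eta$ to be its reciprocal gives $a_j\le-3$ on the marks themselves. ∎

We now chain phases together. Each stage consists of $\lfloor m'/2\rfloor\ge m'/3$ queries. The functions $a_j$ and $g$ are extended to $\mathbb R^n$ through the orthogonal projection on $U$. The first phase starts from $P=C=B(p,1/2)$. The next radius will always satisfy $\rho'\le\rho/K$, so Lemma 4.2(i) gives
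$$\|y-p'\|+\rho'\le\|y-p\|+\rho\qquad\text{for all }y.\tag{11}$$
Below, $Q=Q(m,n,\epsilon)$, the method is an optimal one, and $c_2$ is a suitable absolute constant.

When components are plentiful, each phase retires at most $k$ of them and gives up at most $k$ dimensions.

**Lemma 4.3.** *Let $m\ge n/2$, and let $\Phi$ be an integer with $1\le\Phi\le n/(8k)$. If $Q+m\le\Phi Tm/6$, then $\epsilon\ge n^{-c_2\Phi}$.*

*Proof.* We keep disjoint sets $\mathcal A$ of active indices and $\mathcal R$ of retired indices, initially $I$ and $\emptyset$. We also keep affine functions $\ell_j$, $j\in\mathcal R$, which vanish at $p$. Let $U$ be their common zero set and $\ell$ their sum. Between phases we maintain $P=U\cap B(p,\rho)$ and
$$\ell_j\le0\text{ on }Y_j\quad(j\in\mathcal R),\qquad\ell(y)\ge\|y-p\|+\rho\quad(y\in Y_i,\ i\in\mathcal A).\tag{12}$$

Run a phase of Lemma 4.2, ignoring the marks of inactive indices. Then add $J$ to $\mathcal R$, and let $\mathcal A'\setminus J$ be the new active set. Put $\rho'=\rho/K$ and
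$$\ell'_j=a_j-K\ell\quad(j\in J),\qquad\ell'_j=\big((|J|+1)K+1\big)\ell_j\quad(j\text{ retired earlier}).$$
These functions vanish at $p'$, and their sum is $\ell'=g+(K+1)\ell$.

We verify (12) for the new data. On the new marks, all the old functions $\ell_j$ vanish, and $\|y-p'\|+\rho'\le2\rho$. So (12) follows there from Lemma 4.2(iii). On the old marks of a previously active index, $|a_j|$ and $|g|$ are at most $K\|y-p'\|\le K\ell(y)$. Hence $\ell'_j\le0$ there for $j\in J$, and $\ell'\ge\ell$. Together with (11), this gives (12). The new set $P$ lies in $P_{T-1}$ by Lemma 4.2(i).

During $\Phi$ phases, $\dim U\ge n-\Phi k\ge n/2$ and $|\mathcal A|\ge m-\Phi(k+m/n^2)\ge m/2$. So all phases can be run, and they contain at least $\Phi Tm/6$ queries. Thus (8) holds.

Let $\Lambda$ be the sum of the Lipschitz constants of the $\ell_j$. A phase multiplies $\Lambda+1$ by at most $4kK$. At the end, (8) and (12) give $\ell(\bar x)\le\Lambda\epsilon$ from the retired indices, and $\ell(\bar x)\ge\rho-\Lambda\epsilon$ from any active index. Therefore
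$$\epsilon\ge\rho/(2\Lambda)\ge\tfrac14(4kK^2)^{-\Phi}.\qquad∎$$

When components are few, no dimension has to be given up. We keep a thin neighborhood of $U$, which lets the next phase tilt it.

**Lemma 4.4.** *Let $2\le m\le n/2$, and let $\Phi\ge1$ be any integer. If $Q+m\le\Phi Tm/6$, then $\epsilon\ge n^{-c_2\Phi}$.*

*Proof.* Put $K_1=nK+1$. We keep affine functions $\ell_1,\dots,\ell_m$, initially zero, which vanish at $p$ and have sum zero. Between phases we maintain
$$P=\{x\in B(p,\rho):\max_j|\ell_j(x)|\le\rho/K_1\},\qquad\ell_j(y)\le-(\|y-p\|+\rho)\quad(y\in Y_j).\tag{13}$$

The common zero set $U$ of the $\ell_j$ has dimension at least $n/2$. Let $\Pi$ be the orthogonal projection on it. Apply Lemma 4.2 with $\mathcal A=I$ to the images of the new marks under $\Pi$, while the oracle uses the sets $P\cap\Pi^{-1}(P_s)$. Since $m/n^2<1$, we have $\mathcal A'=I$.

Put $a_j=0$ for $j\notin J$, and let $\delta_j=ma_j-g$. These functions are $nK$-Lipschitz, vanish at $p'$, and have sum zero. Also $\delta_j\le-3\rho$ on the new marks of $j$. Set
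$$\ell'_j=K_1\ell_j+\delta_j,\qquad\rho'=\rho/K_1.$$

On a new mark of $j$, we have $\ell'_j\le\rho-3\rho\le-(\|y-p\|+\rho)$. On an old mark,
$$\ell'_j(y)\le-K_1(\|y-p\|+\rho)+nK\|y-p'\|\le-(\|y-p\|+\rho).$$
By (11), the inequality in (13) is preserved.

If $x$ belongs to the new set $P$, then $x\in B(p,\rho)$ and $\Pi x\in P_{T-1}$. Moreover,
$$K_1|\ell_j(x)|\le\rho'/K_1+nK\rho'\le\rho.$$
So the sets used by the oracle are nested.

After $\Phi$ phases, (8) holds, $\rho=K_1^{-\Phi}/2$, and every $\ell_j$ is $K_1^\Phi$-Lipschitz. Some $j$ has $\ell_j(\bar x)\ge0$, while $\ell_j\le-\rho$ on $Y_j$. Hence $\epsilon\ge K_1^{-2\Phi}/2$. ∎

**Theorem 4.5.** *There are absolute constants $n_0,c_0,c>0$ such that, for $n\ge n_0$, $m\ge2$ and $0<\epsilon\le n^{-c_0}$,*
$$Q(m,n,\epsilon)\ge c\,\frac{\min\{mnL,\ n^2(m+L)\}}{\ln^4n}.$$

*Proof.* Take $c_0=2c_2$ and $\Phi_0=\lfloor\ln(1/\epsilon)/(c_0\ln n)\rfloor$. Then $\Phi_0\ge1$, $\Phi_0=\Omega(L/\ln n)$, and $\epsilon<n^{-c_2\Phi_0}$. Whenever Lemma 4.3 or 4.4 applies with $\Phi\le\Phi_0$, we obtain
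$$Q>\Phi Tm/6-m\ge\Phi Tm/12.$$
Recall that $T=\Omega(n/\ln^3n)$.

For $m\le n/2$, take $\Phi=\Phi_0$. This gives $Q=\Omega(mnL/\ln^4n)$.

For $m>n/2$, take $\Phi=\min\{\Phi_0,\lfloor n/(8k)\rfloor\}$. This gives $Q=\Omega(mn\min\{L,n\}/\ln^4n)$. Also, $Q$ is nondecreasing in $m$, because components can be repeated. So the first case gives $Q=\Omega(n^2L/\ln^4n)$. These two bounds together prove the claim. ∎

**Remark 2.** The oracle may reveal the projection $z$ itself, and the proximal points of a distance function are determined by this projection. Theorem 4.5 therefore also holds with proximal oracles for the components. It applies as well to the search for a point within distance $\epsilon$ of each of $m$ intersecting convex sets, given by projection oracles.

## 5. Comparison of the bounds.

Two short variants of the method complete the comparison. The second is Clarkson's algorithm [5], adapted to inexact subproblems.

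**Proposition 5.1.** *Let Assumption 1 hold.*

*(i) If $m\ge d$, then $Q(m,n,\epsilon)=O\big(m+n\binom md+n^2L\big)$.*

*(ii) If $m\ge n^3L^2$, a randomized method finds an $\epsilon$-solution with probability at least $3/4$ using $O(mn\log(nL))$ evaluations.*

*Proof.* (i) For each $d$-element set $S\subseteq I$, record the pair $(y_S,\tau_S)$ of lowest level returned so far by TEST$(S)$, starting from $\tau_S=\infty$. Always call TEST on a set with the highest $\tau_S$. By Lemma 3.1(ii), all $\tau_S$ are at most $f^*+\epsilon$ after $\binom md+4nL$ calls. By Helly's theorem, the sets $\operatorname{conv}\{y_S:S\ni i\}$ then have a common point, and it is an $\epsilon$-solution. Lemma 3.1(i) bounds the cost.

(ii) By grouping, we may assume that $m=n^3L^2$. Let $R$ be the least even integer with $R\ge d\ln m$. In round $t$, make $4nL+1$ calls to TEST, and let $(x^t,\tau^t)$ be the returned pair of lowest level. Then $\tau^t\le f^*+\epsilon$. Find $V_t=\{i:f_i(x^t)>\tau^t\}$ by one pass. Reweight and output as in Algorithm 2.2.

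There are at most $Z=O(RnL)$ trial points. At each one, let $S$ be a fresh sample of $\lceil64d\ln(4Z)\rceil$ indices, drawn with probabilities $w_i/W$. With probability at least $3/4$, no trial point is accepted at which the violating indices have weight above $W/(64d)$. The proof of Theorem 3.4 then applies. The cost is $O(Rm+Zd\log Z)=O(mn\log(nL))$. ∎

Combining Theorems 3.4 and 4.5 with Proposition 5.1(i) gives the following result.

**Theorem 5.2.** *Let $n\ge n_0$, $m\ge2$ and $0<\epsilon\le n^{-c_0}$. In each range of Table 1, $Q(m,n,\epsilon)$ has the stated order, up to the stated factor.*

**Table 1.** Deterministic complexity of problem (1).

| Range | Order of $Q$ | Up to a factor | Attained by |
|---|---|---|---|
| $L\le n$ or $m\le n$ | $mnL$ | $O(\log^4n)$ | complete evaluation |
| $L\ge n$ and $m\ge n^2L$ | $mn^2$ | $O(\log^5n\,\log(nL))$ | Theorem 3.4 |
| $m>n$ and $L\ge m^{n+1}$ | $n^2L$ | $O(\log^4n)$ | Proposition 5.1(i) |

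So each of the three terms of the lower bound is sharp in some range. The table does not cover the case where $n<m<n^2L$ and $n<L<m^{n+1}$. There the bounds in (2) differ by a factor of at most $n^2$, apart from logarithms, and we do not determine $Q$.

For large $n$, $L=n$ and $m\ge n^5$, Theorem 4.5 and Proposition 5.1(ii) show that deterministic methods need $\Omega(n/\log^5n)$ times as many evaluations as randomized ones.

## 6. Conclusions.

We have bounded the number of component evaluations that deterministic methods need for convex minimax problems. For large $n$ and $\epsilon\le n^{-c_0}$, and up to logarithmic factors, the findings are: (i) partial evaluation gives no worst-case saving unless both $m$ and $L$ exceed $n$; (ii) for $m\ge n^2L$, the optimal number of passes is $n\min\{n,L\}$; (iii) a partial level bundle method attains this number; (iv) proximal oracles for the components do not reduce it, whereas randomization does when $m\ge n^3L^2$.

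Two questions remain. The first is whether the term $n^4L$ in (2) can be lowered to $n^2L$, which would close the remaining range. The second is whether the auxiliary steps of Algorithm 2.2 can be made cheap enough for practical use.
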